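\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\bits}{\{-1,1\}}
\newcommand{\bn}{\bits^n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AS}{\mathrm{AS}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Average sensitivity and sensitivity tails of polynomial threshold functions beyond the Gotsman--Linial bound}
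\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove two upper bounds on the sensitivity of degree-$d$ polynomial threshold functions (PTFs) over $\bn$. Both go beyond the recently established bound of $8d\sqrt n$ on average sensitivity \cite{Ope26}.

That bound is trivial once $d\ge \sqrt n/8$. We show that for every $d<n$ the average sensitivity is at most $n(1-e^{-O(t+t^6)})$, where $t=d/\sqrt n$. Thus a PTF of degree $O(\sqrt n)$ leaves a constant fraction of the edges of the cube uncut, and the maximum average sensitivity is $(1-o(1))n$ exactly when $d/\sqrt n\to\infty$. We also show that at most an $O(d^{3/2}/\sqrt m)$ fraction of the inputs have sensitivity $m$ or more. The dependence on $m$ is optimal. As a consequence the Boolean surface area of a PTF is $O(d^{3/2}\log n)$, improving on $(\log n)^{O_d(1)}$.

Both proofs use Gibbs states of the weighted degree operator of \cite{Ope26}. The first approximates such a state on a random block of coordinates by an entropy argument. The second compares two such states to control the direction of a vector-valued polynomial.
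\end{abstract}

\section{Introduction}

We call $f:\bn\to\bits$ a degree-$d$ polynomial threshold function (PTF) if $f=\sign(p)$ for a real polynomial $p$ of degree at most $d$. Here $d\ge1$ and $\sign(0)=1$. This paper studies how many edges of the cube such a function can cut, in total and at a single vertex.

\subsection{Sensitivity and Average Sensitivity}

Write $x^{\oplus T}$ for $x$ with the coordinates in $T$ negated. The \emph{sensitivity} $s_f(x)$ counts the indices $i$ with $f(x)\ne f(x^{\oplus i})$. Its mean over a uniform $x$ is the \emph{average sensitivity} $\AS(f)$, so $\AS(f)/n$ is the fraction of edges that $f$ cuts. Let $\AS(n,d)$ be the maximum of $\AS(f)$ over degree-$d$ PTFs.

Gotsman and Linial \cite{GL94} conjectured that the maximum is attained by the symmetric PTF that changes sign across the $d$ most central levels of edges. This function has average sensitivity $\Theta(d\sqrt n)$ for $d\le\sqrt n$. For all $d\le n$ it shows, by Hoeffding's inequality, that
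\begin{equation}\label{eq:example}
\AS(n,d)\ge n\big(1-2e^{-d^2/(2n)}\big).
\end{equation}
The exact conjecture is false \cite{Cha18,KMW17}. Diakonikolas, Raghavendra, Servedio and Tan \cite{DRST14} proved $\AS(n,d)\le 2^{O(d)}\log n\cdot n^{1-1/(4d+2)}$, and Harsha, Klivans and Meka \cite{HKM14} independently proved a similar bound. Kane \cite{Kan14} obtained $\sqrt n(\log n)^{O(d\log d)}2^{O(d^2\log d)}$. In September 2026 the right order for $d\le\sqrt n$ was established.

\begin{theorem}[OpenAI \cite{Ope26}]\label{thm:gl}
$\AS(n,d)\le 8d\sqrt n$.
\end{theorem}

\subsection{Main Results: Upper Bounds on Average Sensitivity and Its Tail}

\subsubsection{Average sensitivity in every degree}

No bound of the form $Cd\sqrt n$ is informative for $d\ge\sqrt n/C$. For example, Theorem~\ref{thm:gl} allows a PTF of degree $10\sqrt n$ to cut all but an $o(1)$ fraction of the edges. Our main result rules this out. It is nontrivial for every $d<n$, which is the full range, since parity is a degree-$n$ PTF.

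\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for all $1\le d<n$, with $t=d/\sqrt n$,
\[
\AS(n,d)\le n\Big(1-e^{-C(t+t^6)}\Big).
\]
\end{theorem}

For small $t$ this is Theorem~\ref{thm:gl} up to a constant factor, and we quote that theorem there. The new range is $t=\Omega(1)$. Together with \eqref{eq:example}, it identifies the degree needed to cut almost all edges.

\begin{corollary}\label{cor:threshold}
Let $1\le d=d(n)\le n$. Then $\AS(n,d)=(1-o(1))n$ if and only if $d/\sqrt n\to\infty$.
\end{corollary}

\subsubsection{The tail of the sensitivity}

For small $d$, where the order of the mean of $s_f$ is known, we bound its whole distribution.

\begin{theorem}\label{thm:tail}
There is an absolute constant $C$ such that for every degree-$d$ PTF $f$ over $\bn$ and every integer $m\ge1$,
\[
\Pr_x[s_f(x)\ge m]\le \frac{C\,d^{3/2}}{\sqrt m}.
\]
\end{theorem}

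The best earlier bound, due to Chang, Slote, Tseng, Volberg and Zhang \cite{CSTVZ26}, is $O((\log m)^{K_d}/\sqrt m)$, where $K_d$ depends on $d$. For $d\le\sqrt m$ the Gotsman--Linial function on $2m-1$ variables has $\Pr[s_f\ge m]=\Omega(d/\sqrt m)$. So Theorem~\ref{thm:tail} is optimal in $m$, and within a factor $O(\sqrt d)$ of optimal overall. For fixed $d$, summing it over $m\le n$ gives back $\AS(f)=O(\sqrt n)$.

\subsection{Application: Boolean surface area}

The \emph{Boolean surface area} of $f$ is $\E[\sqrt{s_f}]$. Its maximum over halfspaces is $\Theta(\sqrt{\log n})$ \cite{KOS08}. For degree-$d$ PTFs, \cite{CSTVZ26} gives the bounds $32(\log en)^{2K_d+1}$ and $\exp(O(d\sqrt{\log(ed)\log n}))$. That paper also shows that moments of $s_f$ of order below $1/2$ are bounded independently of $n$; see also \cite{TV26}. Substituting Theorem~\ref{thm:tail} into $\E[s_f^\alpha]=\sum_{m\le n}(m^\alpha-(m-1)^\alpha)\Pr[s_f\ge m]$, with the trivial bound for $m\le d^3$, gives the following.

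\begin{corollary}\label{cor:bsa}
Every degree-$d$ PTF on $n\ge2$ variables has $\E[\sqrt{s_f}]=O(d^{3/2}\log n)$. For $0<\alpha<1/2$ it has $\E[s_f^\alpha]=O_\alpha(d^{3\alpha})$.
\end{corollary}

\paragraph{Related work.}
The weighted degree operator, the choice of weight $|p|$, and the orthogonality obtained by multiplying $f$ by parity all come from \cite{Ope26}. Comparing $pV_k$ with $V_{k+d}$, where $V_k$ is the space of degree-$k$ polynomials, is the key step in the influence bound for rational functions presented by Grebennikov \cite{Gre26}. Our Lemma~\ref{lem:direction} is a pointwise, vector-valued relative of that bound. The conditioning in Claim~\ref{cl:approx} adapts correlation rounding \cite{BRS11,RT12}, which was applied to quantum states in \cite{BH13}. The dimension count we use for very large $d$ is essentially that of \cite{ABFR94}. Earlier results in the spirit of Lemma~\ref{lem:ratio} are the restriction lemma of \cite{KKL17} and, in Gaussian space, local hyperconcentration \cite{OST20}.

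\subsection{Techniques}

For Theorem~\ref{thm:main}, let $H$ be $f$ times parity. We must show that $H$ cuts a constant fraction of the edges. The argument of \cite{Ope26} shows that a certain operator $M$ is concentrated on edges, and this step needs $d$ to be a small multiple of $\sqrt n$. We work instead with a Gibbs state $K$ of $M$, and keep only the entries $K(x,y)$ for which $x$ and $y$ agree outside a small random block. Conjugation by $H$ still moves this matrix by a constant. On the other hand, a chain of entropy inequalities is nearly tight, which forces the matrix to be close to one whose entries are spread evenly over pairs at each distance. Such a matrix almost commutes with any function that cuts few edges.

For Theorem~\ref{thm:tail}, noise sensitivity bounds alone do not suffice, because a few exceptional points could be the sensitive neighbors of many typical points. We exclude this by showing that the direction of a vector-valued polynomial changes little on the edges at a typical point. We then apply this to the pair formed by $p$ and a random translate of $p$.

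\subsection{Organization}

Section~\ref{sec:prel} collects definitions and tools. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main} and Theorem~\ref{thm:tail} in Section~\ref{sec:tail}; these two sections are independent. Section~\ref{sec:disc} lists the remaining gaps.

\section{Definitions and Background}\label{sec:prel}

\subsection{Basic Definitions}

Logarithms are natural and implied constants are absolute. Adding a small positive constant to $p$ does not change $\sign(p)$, so \emph{we assume throughout that $p$ has no zero on the cube}. For a real function $h$ put $\partial_ih(x)=(h(x)-h(x^{\oplus i}))/2$, $\Inf_i(h)=\E[(\partial_ih)^2]$ and $\Inf(h)=\sum_i\Inf_i(h)$. If $h$ has degree at most $d$, then $\Inf(h)\le d\E[h^2]$. A \emph{$\delta$-random} set $T\subseteq[n]$ contains each index independently with probability $\delta$, and $\NS_\delta(f)=\Pr[f(x)\ne f(x^{\oplus T})]$.

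Matrices are real, indexed by $\bn$, and act on functions with the counting inner product. We identify a function with the diagonal matrix of its values, and $X_i$ is the matrix of $x_i$. We write $\|A\|$ for the operator norm and $\|A\|_q$ for the Schatten norms. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite. A \emph{state} is a positive definite matrix of trace $1$, and $D(A\|B)=\tr A(\log A-\log B)$ is the relative entropy.

For $S\subseteq[n]$, let $\cA_S$ be the algebra of matrices that commute with $X_j$ for all $j\notin S$. Let $A_S\in\cA_S$ be obtained from $A$ by keeping the entries $A(x,x^{\oplus T})$ with $T\subseteq S$ and zeroing the rest. Equivalently, $A_S$ is the average of the conjugates of $A$ by all products of the $X_j$ with $j\notin S$. So the map $A\mapsto A_S$ preserves order and trace, and increases no Schatten norm. It commutes with conjugation by diagonal matrices. Moreover $(A_S)_{S'}=A_{S\cap S'}$, and $\tr(AB)=\tr(A_SB)$ for $B\in\cA_S$.

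\subsection{Probabilistic and Matrix Facts}

The first fact is the bucketing argument of Peres \cite{Per04}, in the form given in \cite[Section~7]{DRST14}.

\begin{fact}\label{fact:peres}
Let $q\ge2$ be an integer. Choose $a\in\bn$, $\alpha:[n]\to[q]$, $z\in\bits^q$ and $j\in[q]$ uniformly and independently, and put $\phi(z)_i=a_iz_{\alpha(i)}$. Then $(\phi(z),\phi(z^{\oplus j}))$ is distributed as $(x,x^{\oplus T})$, with $x$ uniform and $T$ an independent $(1/q)$-random set.
\end{fact}

Since $p\circ\phi$ has degree at most $d$, Theorem~\ref{thm:gl} gives $\NS_{1/q}(f)\le 8d/\sqrt q$ for every degree-$d$ PTF.

\begin{fact}[see \cite{Bha97,Wat18,PS70}]\label{fact:matrix}
Let $A$ and $B$ be states.
\begin{enumerate}
\item[(a)] (Pinsker) $\|A-B\|_1^2\le 2D(A\|B)$.
\item[(b)] (Monotonicity) $D(A_S\|B_S)\le D(A\|B)$.
\item[(c)] (Powers--St\o rmer) $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$.
\item[(d)] If $A\le cB$ then $\log A\le\log B+(\log c)\Id$. Also $\frac12(\log A+\log B)\le\log\frac{A+B}2$.
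\end{enumerate}
\end{fact}

We also use H\"older's inequality for Schatten norms, and the fact that the $\ell_q$ norm of the diagonal of any matrix $A$ is at most $\|A\|_q$.

\subsection{The Weighted Degree Operator}

Let $V_k$ be the space of functions of degree at most $k$, so that $V_k=V_n$ for $k\ge n$. For $g:\bn\to(0,\infty)$, let $P_k=P_k^g$ be the orthogonal projection onto $gV_k$. Following \cite{Ope26}, put
\[
M=M^g=\sum_{k\ge0}(\Id-P_k).
\]
This operator has eigenvalue $k$ on $gV_k\ominus gV_{k-1}$, a space of dimension $\binom nk$. For $0<\rho<1$ and $\theta=\frac{1-\rho}{1+\rho}$, define the state
\begin{equation}\label{eq:gibbs}
K=K^g=\frac{\theta^{M}}{(1+\theta)^n}=\frac{1-\theta}{(1+\theta)^n}\sum_{k\ge0}\theta^kP_k .
\end{equation}
Its spectrum does not depend on $g$, and the binomial theorem gives
\begin{equation}\label{eq:moments}
\tr(KM)=\frac{(1-\rho)n}2,\qquad \tr K^4=\Big(\frac{1+6\rho^2+\rho^4}8\Big)^n\le 2^{-3n}e^{7\rho^2n}.
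\end{equation}
For the constant weight $\mathbf 1$ the state is a tensor power, and $K^{\mathbf 1}(x,x^{\oplus T})=2^{-n}\rho^{|T|}$.

\begin{lemma}\label{lem:local}
For every $g$ and every $i\in[n]$:
\begin{enumerate}
\item[(a)] $\|M-X_iMX_i\|\le1$.
\item[(b)] $K=K^{(i)}(\Id+\rho R_i)$, where $R_i$ is symmetric with $R_i^2=\Id$, the matrix $K^{(i)}$ is a state commuting with both $X_i$ and $R_i$, and $\tr(K^{(i)}R_i)=0$.
\end{enumerate}
\end{lemma}

Part (a) appears in \cite{Ope26} with a different proof.

\begin{proof}
Let $W_k$ be spanned by the monomials having at most $k$ variables other than $x_i$, and let $W_{-1}=0$. Then $W_{k-1}\subseteq V_k\subseteq W_k$. For $0\le k<n$, the spaces $E_k^0=gV_k\ominus gW_{k-1}$ and $E_k^1=gW_k\ominus gV_k$ both have dimension $\binom{n-1}k$. Together they form an orthogonal decomposition of the whole space, and $M=k+e$ on $E_k^e$.

Let $M_i$ and $N_i$ act on $E_k^e$ as $k$ and $e$ respectively. Each $gW_k$ is invariant under $X_i$, so $M_i$ commutes with $X_i$. Hence $M-X_iMX_i=N_i-X_iN_iX_i$ is a difference of two orthogonal projections, which gives (a). For (b), take $K^{(i)}=\theta^{M_i}/(2(1+\theta)^{n-1})$ and $R_i=\Id-2N_i$.
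\end{proof}

\begin{lemma}[after \cite{Ope26}]\label{lem:dual}
Let $f=\sign(p)$ be a degree-$d$ PTF with $d<n$. Put $g=|p|^{1/2}$ and $H(x)=f(x)x_1\cdots x_n$. Then $gV_k\perp HgV_l$ whenever $k+l<n-d$, and
\[
M+HMH\ge(n-d)\Id .
\]
\end{lemma}

\begin{proof}
For $u\in V_k$ and $v\in V_l$ we have $\la gu,Hgv\ra=\sum_xp(x)u(x)v(x)x_1\cdots x_n=0$, because $puv$ has degree below $n$. Hence $\Id-P_{n-d-1-l}\ge HP_lH$ for $0\le l<n-d$. Summing gives $M\ge\sum_{l<n-d}HP_lH$. Now add $HMH\ge\sum_{l<n-d}(\Id-HP_lH)$.
\end{proof}

\section{Average Sensitivity in Every Degree}\label{sec:main}

Let $f,g,H,M$ be as in Lemma~\ref{lem:dual}. Every edge is cut by exactly one of $f$ and $H$, so we need a lower bound on
\[
\eta:=\AS(H)/n=1-\AS(f)/n .
\]

\subsection{Overview of proof}

Let $K=K^g$ have parameter $\rho$, and put $b=\lceil 2d/\rho\rceil$. In the three claims below we assume
\begin{equation}\label{eq:hyp}
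\rho\le 1/2,\qquad \rho d\ge1,\qquad b\le n/8 .
\end{equation}
These conditions imply $4\le b\le 3d/\rho$ and $n\ge32$. The first claim says that $K_S$ is far from commuting with $H$.

\begin{claim}\label{cl:far}
For a uniformly random set $S$ of size $b$, we have $\E\|K_S-HK_SH\|_1\ge 1/64$.
\end{claim}

For disjoint $U,S\subseteq[n]$ define
\[
\sigma=\exp\Big(\log K_U+\sum_{i\in S}\big(\log K_{U\cup i}-\log K_U\big)\Big).
\]
This matrix plays the role of a distribution in which the coordinates of $S$ are independent given $U$. In the next two claims, $(U,S)$ is a uniformly random pair of disjoint sets of sizes $k$ and $b$.

\begin{claim}\label{cl:approx}
For some $k\le n-b$ we have $\E\|K_S-\sigma_S\|_1\le\sqrt{2\eps}+\eps$, where
\[
\eps=\frac{4b^2}n\Big(\frac{2\rho d}n+\rho^4\Big).
\]
\end{claim}

\begin{claim}\label{cl:spread}
For every $k\le n-b$ we have $\E\|\sigma_S-H\sigma_SH\|_1^2\le4\sqrt\eta\,e^{4\rho^2n}$.
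\end{claim}

\subsubsection{Proof of Theorem~\ref{thm:main} assuming the three claims}

If $t\le1/16$, Theorem~\ref{thm:gl} gives $\AS(f)/n\le8t\le1-e^{-16t}$. So let $t\ge1/16$. We show that $\eta\ge e^{-O(t^6)}$.

We begin with a crude bound. Put $l=\lfloor(n-d-1)/2\rfloor$. By Lemma~\ref{lem:dual} the quadratic form of $H$ vanishes on $gV_l$, so $gV_l$ meets each eigenspace of $H$ only in $0$. Hence $H$ takes each of its two values on at least $\dim V_l$ points. Since $n-2l\le3d$, the standard entropy estimate for binomial coefficients gives
\[
2^{-n}\dim V_l\ge2^{-n}\binom nl\ge\frac{e^{-(n-2l)^2/n}}{n+1}\ge\frac{e^{-9t^2}}{n+1}.
\]
As $\AS(H)\ge\operatorname{Var}(H)$, we get $\eta\ge e^{-9t^2}/(n+1)^2$. This suffices if $t^6\ge\log(n+1)$, and also if $n$ is below any given absolute constant.

Now suppose that $t^6<\log(n+1)$. Take $\rho=\Lambda t^3/\sqrt n$, where $\Lambda$ is a large absolute constant. Then
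\[
\rho d=\Lambda t^4,\qquad \frac{d}{\rho}=\frac{n}{\Lambda t^2},\qquad \rho^2n=\Lambda^2t^6 .
\]
So \eqref{eq:hyp} holds when $\Lambda$ is large and $n\ge n_0(\Lambda)$. Using $b\le3d/\rho$ we also have $\eps\le72/\Lambda+36\Lambda^2t^8/n$. We can therefore fix $\Lambda$, and then $n_0$, so that $2(\sqrt{2\eps}+\eps)\le1/128$. The three claims and the triangle inequality give
\[
\frac1{64}\le\frac1{128}+2\eta^{1/4}e^{2\rho^2n}.
\]
Thus $\eta\ge256^{-4}e^{-8\Lambda^2t^6}=e^{-O(t^6)}$. \qed

\subsection{A random block detects $H$: proof of Claim~\ref{cl:far}}

Put $Z=HMH-M$. Then $HZ_SH=-Z_S$ for every $S$. In particular the diagonal matrix $Z_\emptyset$ is zero. By Lemma~\ref{lem:dual} and \eqref{eq:moments},
\[
\tr(KZ)\ge n-d-2\tr(KM)=\rho n-d .
\]
For $i\notin S$ let
\[
\Delta_{S,i}=Z_{S\cup i}-Z_S=\tfrac12(Z-X_iZX_i)_{S\cup i}.
\]
This matrix anticommutes with $X_i$, and $\|\Delta_{S,i}\|\le1$ by Lemma~\ref{lem:local}(a). Any matrix $A$ that anticommutes with $X_i$ has $\tr(K^{(i)}A)=0$, and therefore
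\begin{equation}\label{eq:odd}
\tr(KA)=\rho\tr(K^{(i)}R_iA).
\end{equation}
In particular $\tr(K\Delta_{S,i})\le\rho$. Adding the coordinates outside $S$ one at a time, we conclude that
\begin{equation}\label{eq:signal}
\tr(KZ_S)\ge\rho|S|-d\qquad\text{for every }S\subseteq[n].
\end{equation}

Next we bound a second moment. Let $S=\{i_1,\dots,i_b\}$, $Y_j=Z_{\{i_1,\dots,i_j\}}$ and $u_j=\tr(KY_j^2)$. Fix $j$, and write $i=i_j$ and $\Delta=Y_j-Y_{j-1}$. The product $Y_{j-1}\Delta$ anticommutes with $X_i$. By \eqref{eq:odd}, Cauchy--Schwarz and $K^{(i)}\le2K$,
\[
|\tr(KY_{j-1}\Delta)|\le\rho\,\|(K^{(i)})^{1/2}Y_{j-1}\|_2\,\|\Delta(K^{(i)})^{1/2}\|_2\le\rho\sqrt{2u_{j-1}} .
\]
So $u_j\le u_{j-1}+3\rho\sqrt{u_{j-1}}+1$, and $u=\max_ju_j$ satisfies $u\le3\rho b\sqrt u+b$. Since $\rho^2b\ge1$, we obtain $\sqrt u\le3\rho b+\sqrt b\le4\rho b$.

Let $A=K_S^{1/2}$ and $A'=HAH$. Both $\|Z_SA\|_2^2$ and $\|A'Z_S\|_2^2$ equal $\tr(K_SZ_S^2)=u_b$. By \eqref{eq:signal} and the identity $A^2-A'^2=A(A-A')+(A-A')A'$,
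\[
\rho b\le2\tr(K_SZ_S)=\tr\big((A^2-A'^2)Z_S\big)\le 8\rho b\,\|A-A'\|_2 .
\]
Fact~\ref{fact:matrix}(c) now gives $\|K_S-HK_SH\|_1\ge1/64$, in fact for every $S$ of size $b$. \qed

\subsection{Conditioning: proof of Claim~\ref{cl:approx}}

For a state $\omega$ put $\Phi_\omega(S)=\tr(\omega_S\log\omega_S)$. For $i\notin S$ we have
\[
\Phi_\omega(S\cup i)-\Phi_\omega(S)=D(\omega_{S\cup i}\|\omega_S).
\]
By Fact~\ref{fact:matrix}(b), this increment is nondecreasing in $S$. Hence for disjoint $U$ and $S$,
\begin{equation}\label{eq:super}
J_\omega:=\Phi_\omega(U\cup S)-\Phi_\omega(U)-\sum_{i\in S}\big(\Phi_\omega(U\cup i)-\Phi_\omega(U)\big)\ge0 .
\end{equation}

\subsubsection{The entropy increments are almost constant}

Let $\delta_j$ be the mean of $D(K_{Q\cup i}\|K_Q)$ over sets $Q$ of size $j$ and indices $i\notin Q$. Then $\delta_0\le\dots\le\delta_{n-1}$. Since $K^{(i)}\in\cA_{[n]\setminus i}$, Lemma~\ref{lem:local}(b) gives
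\begin{align*}
D(K\|K_{[n]\setminus i})&=D(K\|K^{(i)})-D(K_{[n]\setminus i}\|K^{(i)})\le D(K\|K^{(i)})\\
&=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho)\le\rho^2/2+\rho^4 .
\end{align*}
So $\delta_{n-1}\le\rho^2/2+\rho^4$.

In the other direction, Pinsker's inequality gives
\[
\tr(K\Delta_{Q,i})=\tr\big((K_{Q\cup i}-K_Q)\Delta_{Q,i}\big)\le\sqrt{2D(K_{Q\cup i}\|K_Q)} .
\]
Put $h=\lceil n/2\rceil$, and sum this along a random chain from $\emptyset$ to a set of size $h$. By \eqref{eq:signal} and Jensen's inequality, $\rho h-d\le h\sqrt{2\delta_h}$. Thus $\sqrt{2\delta_h}\ge\rho-2d/n\ge0$, and
\[
\delta_{n-1}-\delta_h\le 2\rho d/n+\rho^4 .
\]
The interval $[h,n-1]$ contains $\lfloor(n-1-h)/b\rfloor\ge n/(4b)$ consecutive steps of length $b$. So some $k$ with $h\le k\le n-1-b$ has $\delta_{k+b}-\delta_k\le\eps/b$. For this $k$,
\begin{equation}\label{eq:J}
\E[J_K]=\sum_{j=0}^{b-1}(\delta_{k+j}-\delta_k)\le\eps .
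\end{equation}

\subsubsection{From entropy to trace distance}

Fix $U$ and $S$. We first show that $\tr\sigma\le1$; the two-term case of this inequality goes back to \cite{LR73}. The state $\omega=\sigma/\tr\sigma$ lies in $\cA_{U\cup S}$. By the definitions of $\sigma$ and $J_\omega$,
\begin{align*}
-\log\tr\sigma&=\Phi_\omega(U\cup S)-\tr(\omega\log\sigma)\\
&=J_\omega+D(\omega_U\|K_U)+\sum_{i\in S}\big(D(\omega_{U\cup i}\|K_{U\cup i})-D(\omega_U\|K_U)\big).
\end{align*}
Every term on the last line is nonnegative, by \eqref{eq:super} and Fact~\ref{fact:matrix}(a,b). So $\tr\sigma\le1$.

The same definitions give
\[
J_K=\tr K_{U\cup S}(\log K_{U\cup S}-\log\sigma)=D(K_{U\cup S}\|\omega)+(-\log\tr\sigma).
\]
Both summands are nonnegative, so each is at most $J_K$. Therefore
\[
\|K_S-\sigma_S\|_1\le\|K_{U\cup S}-\sigma\|_1\le\|K_{U\cup S}-\omega\|_1+(1-\tr\sigma)\le\sqrt{2J_K}+J_K .
\]
Take expectations and apply \eqref{eq:J}. \qed

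\subsection{The entries of $\sigma$ are spread out: proof of Claim~\ref{cl:spread}}

Fix $U$ and $S$. For $i\in S$ put $A_i=K_{U\cup i}$ and $A_i'=X_iA_iX_i$, so that $K_U=(A_i+A_i')/2$. Then $\log\sigma=G+\sum_{i\in S}O_i$, where
\[
O_i=\frac{\log A_i-\log A_i'}2,\qquad G=\log K_U+\sum_{i\in S}\Big(\frac{\log A_i+\log A_i'}2-\log K_U\Big).
\]
The matrix $G$ commutes with $X_j$ for all $j\in S$. The matrix $O_i$ anticommutes with $X_i$ and commutes with $X_j$ for $j\in S\setminus i$.

Lemma~\ref{lem:local}(b) gives $\theta X_iKX_i\le K\le\theta^{-1}X_iKX_i$, and hence $\theta A_i'\le A_i\le\theta^{-1}A_i'$. By Fact~\ref{fact:matrix}(d), $\|O_i\|\le\lambda:=\frac12\log(1/\theta)$; note that $\tanh\lambda=\rho$. The same fact gives $G\le\log K_U$. Comparing eigenvalues, we get $\|e^G\|_4\le\|K_U\|_4\le\|K\|_4$.

Expand $\sigma$ in its Dyson series,
\[
\sigma=\sum_{r\ge0}\ \sum_{i_1,\dots,i_r\in S}\ \int e^{s_0G}O_{i_1}e^{s_1G}\cdots O_{i_r}e^{s_rG}\,ds .
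\]
The integral is over nonnegative $s_0,\dots,s_r$ with sum $1$, a simplex of volume $1/r!$. H\"older's inequality with exponents $4/s_j$ bounds the Schatten $4$-norm of the integrand by $\lambda^r\|e^G\|_4$. For $T\subseteq S$, let $\sigma^{[T]}$ be the sum of the terms in which $T$ is exactly the set of indices occurring an odd number of times. Then
\[
\|\sigma^{[T]}\|_4\le\|K\|_4(\sinh\lambda)^{|T|}(\cosh\lambda)^{b-|T|}=\|K\|_4\,\rho^{|T|}(1-\rho^2)^{-b/2}.
\]
By the commutation relations, only $\sigma^{[T]}$ contributes to the entries $\sigma(x,x^{\oplus T})$. These entries form the diagonal of the product of $\sigma^{[T]}$ with a permutation matrix. So by \eqref{eq:moments} and $(1-\rho^2)^{-1}\le e^{2\rho^2}$,
\begin{equation}\label{eq:fourth}
\Big(\sum_x\sigma(x,x^{\oplus T})^4\Big)^{1/2}\le2^{-3n/2}\rho^{2|T|}e^{7\rho^2n/2+2\rho^2b}.
\end{equation}

Let $\pi_T=\Pr_x[H(x)\ne H(x^{\oplus T})]$. Flipping the coordinates of $T$ one at a time shows that $\pi_T\le\sum_{i\in T}\Inf_i(H)$. Using $\|A\|_1^2\le2^n\|A\|_2^2$, then Cauchy--Schwarz and \eqref{eq:fourth},
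\begin{align*}
\|\sigma_S-H\sigma_SH\|_1^2&\le4\cdot2^n\sum_{T\subseteq S}\ \sum_{x:\,H(x)\ne H(x^{\oplus T})}\sigma(x,x^{\oplus T})^2\\
&\le4e^{7\rho^2n/2+2\rho^2b}\sum_{T\subseteq S}\rho^{2|T|}\sqrt{\pi_T}.
\end{align*}
For a uniformly random $T$ of size $j$ we have $\E\sqrt{\pi_T}\le\sqrt{j\eta}\le2^j\sqrt\eta$. So the last sum has mean at most $\sqrt\eta\,(1+2\rho^2)^b$ over $S$. The claim follows because $b\le n/8$. \qed

\section{The Tail of the Sensitivity}\label{sec:tail}

\subsection{Overview of proof}

Let $F:\bn\to\R^\ell\setminus\{0\}$. We measure the change of its direction at $x$ by
\[
e_F(x)=\sum_{i=1}^n\sin^2\angle\big(F(x),F(x^{\oplus i})\big).
\]
Theorem~\ref{thm:tail} rests on two lemmas. The first controls directions, and the second, which we deduce from the first, controls magnitudes.

\begin{lemma}\label{lem:direction}
If every component of $F$ has degree at most $d$, then $\E[\min(e_F,m)]\le4d\sqrt m$ for every real $m>0$.
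\end{lemma}

\begin{lemma}\label{lem:ratio}
If $p$ has degree at most $d$ and no zero on $\bn$, then
\[
\sum_{i=1}^n\E\left[\frac{(p(x)-p(x^{\oplus i}))^2}{p(x)^2+p(x^{\oplus i})^2}\right]=O(d^2\sqrt n).
\]
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:tail} assuming the two lemmas}

We may assume $m\ge2$. Put $\delta=1/(dm)$, let $T$ be $\delta$-random, and let $h(x)=\E_T[f(x^{\oplus T})]$. Call $x$ \emph{good} if
\[
\Pr_T\Big[\frac{p(x^{\oplus T})}{p(x)}\notin[\tfrac12,2]\Big]\le\frac18\qquad\text{and}\qquad\sum_i(\partial_ih(x))^2\le\frac m{32}.
\]

We first show that most points are good. If $v/u\notin[\frac12,2]$ then $(u-v)^2/(u^2+v^2)\ge1/5$. Apply Lemma~\ref{lem:ratio} to $p\circ\phi$, with $\phi$ as in Fact~\ref{fact:peres} and $q=dm$. By Markov's inequality, the first condition fails with probability $O(d^2\sqrt\delta)=O(d^{3/2}/\sqrt m)$. For the second condition, the inequality $k(1-2\delta)^{2k}\le(1-(1-2\delta)^k)/(2\delta)$ gives
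\[
\Inf(h)=\sum_{S}|S|(1-2\delta)^{2|S|}\widehat f(S)^2\le\NS_\delta(f)/\delta\le8d\sqrt{dm}.
\]
So it too fails with probability $O(d^{3/2}/\sqrt m)$.

Now let $x$ be good with $s_f(x)\ge m$. At most $m/2$ indices have $|\partial_ih(x)|>1/4$. So we can fix $\lceil m/2\rceil$ sensitive indices with $|\partial_ih(x)|\le1/4$. For each such $i$, writing $y=x^{\oplus i}$,
\[
\Pr_T[f(y^{\oplus T})\ne f(x)]=\frac{1-f(x)h(y)}2\le\frac{1-f(x)h(x)}2+\frac14\le\frac38 .
\]
Put $F_T(z)=(p(z),p(z^{\oplus T}))$. Since $f(y)=-f(x)$, with probability at least $1/2$ the vector $F_T(x)$ spans a line of slope in $[\frac12,2]$ while $F_T(y)$ spans a line of negative slope. In that case $i$ contributes at least $1/5$ to $e_{F_T}(x)$. Hence $\E_T[\min(e_{F_T}(x),m)]\ge m/20$.

By Lemma~\ref{lem:direction}, applied to each $F_T$, such points $x$ have probability at most $80d/\sqrt m$. \qed

\subsection{Directions: proof of Lemma~\ref{lem:direction}}

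The bound is trivial for $m\le1$, so let $\rho=m^{-1/2}<1$. Put $g=|F|$ and $u=F/|F|$, and let $1_x$ be the indicator vector of the point $x$. Define an isometry $W$ by $W1_x=1_x\otimes u(x)$. It maps $gV_k$ onto $FV_k\subseteq V_{k+d}\otimes\R^\ell$, so $WP_k^gW^{\top}\le P^{\mathbf 1}_{k+d}\otimes\Id$. By \eqref{eq:gibbs},
\[
B:=Q-2^n\theta^d\,WK^gW^{\top}\ge0,\qquad\text{where }Q=2^nK^{\mathbf 1}\otimes\Id .
\]
Let $a_x=1_x\otimes u(x)$. Then $\la a_x,Ba_x\ra=1-2^n\theta^dK^g(x,x)$, and so
\begin{equation}\label{eq:trace}
\E_x\la a_x,Ba_x\ra=1-\theta^d\le2d\rho .
\end{equation}

Fix $x$ with $e:=e_F(x)>0$. Let $v_i$ be the component of $u(x)$ orthogonal to $u(x^{\oplus i})$, so that $\sum_i|v_i|^2=\sum_i\la u(x),v_i\ra=e$. Consider the test vector
\[
w=\rho e\,a_x+\sum_i(1_{x^{\oplus i}}-\rho1_x)\otimes v_i .
\]
At every point $y$, its component is orthogonal to $u(y)$. Hence $W^{\top}w=0$ and $Bw=Qw$.

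In the inner product given by $2^nK^{\mathbf 1}$, the vectors $1_x$ and $1_{x^{\oplus i}}-\rho1_x$ for $i\in[n]$ are pairwise orthogonal, with squared norms $1$ and $1-\rho^2$. Therefore
\[
\la a_x,Bw\ra=\rho e,\qquad\la w,Bw\ra=\rho^2e^2+(1-\rho^2)e .
\]
Cauchy--Schwarz for $B$ gives
\[
\la a_x,Ba_x\ra\ge\frac{\rho^2e}{\rho^2e+1}=\frac e{e+m}\ge\frac{\min(e,m)}{2m}.
\]
Combining this with \eqref{eq:trace} proves the lemma. \qed

\subsection{Magnitudes: proof of Lemma~\ref{lem:ratio}}

In this subsection, norms and inner products of functions refer to the uniform probability measure. For $J\subseteq[n]$, let $\psi_{J,x}:\bits^J\to\R$ be obtained from $p$ by fixing the coordinates outside $J$ according to $x$ and rescaling to norm $1$. For $j\notin J$, let $\gamma_j(J,x)$ be the sine of the angle between $\psi_{J,x}$ and $\psi_{J,x^{\oplus j}}$. With all choices uniform, put
\[
\mu_k=\frac1k\E_{|J|=k,\,x}\big[\Inf(\psi_{J,x})\big],\qquad
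\Gamma_k=\E_{|J|=k-1,\,j\notin J,\,x}\big[\gamma_j(J,x)^2\big],\qquad d_k=\min(d,k).
\]
The sum in Lemma~\ref{lem:ratio} equals $2n\mu_1$, and trivially $\mu_k\le d/k$. We pass from $k=\lfloor n/2\rfloor$ down to $k=1$ using two claims.

\begin{claim}\label{cl:step}
For $2\le k\le n$ and $0<\xi\le1$,
\[
\mu_{k-1}\le\Big(1+\frac\xi{k-1}\Big)\mu_k+\frac{46\,d_k\Gamma_k}{\xi(k-1)}.
\]
\end{claim}

\begin{claim}\label{cl:angle}
For $2\le k\le n/2$, we have $\Gamma_k=O\big(d\sqrt{d_k/(kn)}\big)$.
\end{claim}

The lemma is trivial for $n=1$, so let $n\ge2$. Take $\xi_k=\min(k/d,d/k)^{1/4}$. Then $\sum_k\xi_k/k=O(1)$, so the product of the factors $1+\xi_k/(k-1)$ is $O(1)$. Also
\[
\sum_k\frac{(d_k/k)^{3/2}}{\xi_k}\le\sum_{k\le d}(d/k)^{1/4}+\sum_{k>d}(d/k)^{5/4}=O(d).
\]
The two claims therefore give $\mu_1=O(d/n+d^2/\sqrt n)$, as required. It remains to prove them.

\subsubsection{Proof of Claim~\ref{cl:step}}

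Fix $\psi=\psi_{J,x}$ with $|J|=k$. The operators $\partial_j$ are commuting orthogonal projections. Their sum $L=\sum_{j\in J}\partial_j$ lies between $0$ and $d_k$ on functions of degree at most $d_k$. Put
\[
\nu_j=\Inf_j(\psi),\qquad I=\sum_j\nu_j=\la\psi,L\psi\ra\le d_k,\qquad V=\|L\psi-I\psi\|^2 .
\]

Fix $j\in J$ and let $L'=L-\partial_j$. Write the two restrictions of $\psi$ in coordinate $j$ as $\sqrt{1+a_j}\,u$ and $\sqrt{1-a_j}\,v$, where $u,v$ are unit vectors and $0\le a_j<1$. Write $v=cu+\gamma_jw$, where $w\perp u$ is a unit vector of degree at most $d_k$ and $\gamma_j=\gamma_j(J\setminus j,x)$. Put $\tau_j=\la w,L'u\ra$, so that $|\tau_j|\le d_k/2$. (If $\gamma_j=0$, take $w=0$.) Let $I_u,I_v,I_w$ be the total influences of $u,v,w$. Direct computation gives
\begin{align}
I&=\nu_j+\tfrac12(I_u+I_v)-\tfrac12a_j(I_v-I_u),\label{eq:split}\\
I_v-I_u&=\gamma_j^2(I_w-I_u)+2c\gamma_j\tau_j,\label{eq:diff}\\
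\nu_j&=\tfrac12\Big(1-c\sqrt{1-a_j^2}\Big)\ge a_j^2/4.\label{eq:bias}
\end{align}
By \eqref{eq:diff}, the last term of \eqref{eq:split} has absolute value at most
\[
y_j:=a_j\gamma_j|\tau_j|+d_k\gamma_j^2 .
\]
We will bound $Y=\sum_jy_j$ in terms of $I$ and $e=\sum_j\gamma_j^2$.

Since $w\perp u$ and $u$ carries at least half of the squared norm of $\psi$,
\begin{equation}\label{eq:tau}
\tau_j^2\le\|L'u-Iu\|^2\le2\|L'\psi-I\psi\|^2\le4V+4\nu_j\le4(V+I).
\end{equation}
To bound $V$, write $\Cov(A,B)=\la\psi,AB\psi\ra-\la\psi,A\psi\ra\la\psi,B\psi\ra$. The operator $\Id-2\partial_j$ exchanges the two restrictions. Replacing $L'$ by $L'-I_u\Id$, which does not change a covariance, and then using \eqref{eq:diff}, we find
\begin{align*}
-2\Cov(\partial_j,L')&=\sqrt{1-a_j^2}\,\Big(\gamma_j\tau_j-c\,\tfrac{1-a_j}2(I_v-I_u)\Big)\\
&=\sqrt{1-a_j^2}\,\Big(\gamma_j\tau_j\big(a_j+(1-a_j)\gamma_j^2\big)-c\,\tfrac{1-a_j}2\gamma_j^2(I_w-I_u)\Big).
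\end{align*}
This has absolute value at most $y_j$. Hence
\[
V=\sum_j\Cov(\partial_j,L)=\sum_j\big(\nu_j-\nu_j^2+\Cov(\partial_j,L-\partial_j)\big)\le I+Y/2 .
\]
By Cauchy--Schwarz, \eqref{eq:bias} and \eqref{eq:tau},
\[
Y\le4\sqrt{Ie(2I+Y/2)}+d_ke\le6I\sqrt e+Y/2+4Ie+d_ke .
\]
Therefore $Y\le12I\sqrt e+10d_ke\le\xi I+46d_ke/\xi$.

Finally, average \eqref{eq:split} over $J$, $x$ and $j\in J$. We have $\E[I]=k\mu_k$, $\E[\nu_j]=\mu_k$, $\E[e]=k\Gamma_k$ and $\E[(I_u+I_v)/2]=(k-1)\mu_{k-1}$. So
\[
k\mu_k\ge\mu_k+(k-1)\mu_{k-1}-\xi\mu_k-46d_k\Gamma_k/\xi ,
\]
which rearranges to the claim. \qed

\subsubsection{Proof of Claim~\ref{cl:angle}}

The idea is that fixing a small random part of $J$ barely changes the angle, and this lets us use the truncation in Lemma~\ref{lem:direction}. Let $|J|=k-1$ and $r=\lfloor10^{-4}(k-1)/d\rfloor$. Let $R$ be a uniformly random $r$-subset of $J$, and put $J'=J\setminus R$.

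Fix $J$, $j\notin J$ and the coordinates of $x$ outside $J$, and suppose that $\gamma=\gamma_j(J,x)>0$. Write $u=\psi_{J,x}$ and $\psi_{J,x^{\oplus j}}=cu+\gamma w$, where $w\perp u$ is a unit vector of degree at most $d$. Let $\bar u$ be the average of $u$ over the coordinates in $R$. Let $\tilde u$ be $u$ with those coordinates fixed according to $x$, viewed as a function on $\bits^J$. We use the same notation for other functions. Over $R$ and the coordinates of $x$ in $R$, each of the five quantities
\[
\|u-\bar u\|^2,\quad\|\tilde u-\bar u\|^2,\quad\|w-\bar w\|^2,\quad\|\tilde w-\bar w\|^2,\quad\sum_{i\in R}\|\widetilde{\partial_iu}\|^2
\]
has mean at most $dr/(k-1)\le10^{-4}$, by the Fourier expansion. So with probability at least $1/2$, all five are at most $10^{-3}$.

In that event $\|\tilde u-u\|\le0.1$ and $\|\tilde w-w\|\le0.1$. So $\tilde w$ is at distance at least $0.85$ from the line through $\tilde u$, and $\|c\tilde u+\gamma\tilde w\|\le1.15$. It follows that $\gamma_j(J',x)\ge\gamma/2$. Moreover $\gamma_i(J',x)\le2\|\widetilde{\partial_iu}\|/\|\tilde u\|$ for $i\in R$, so
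\[
\Sigma:=\sum_{i\in R\cup j}\gamma_i(J',x)^2\le2 .
\]
We have shown that $\Gamma_k\le8\E[\gamma_j(J',x)^2\,\mathbf 1\{\Sigma\le2\}]$.

Given $J'$ and $x$, the set $R\cup j$ is a uniform $(r+1)$-subset of the $n'\ge n/2$ coordinates outside $J'$, and $j$ is uniform in it. Let $F$ be the vector of all values of $p$ on the subcube with free set $J'$, regarded as a function of these $n'$ coordinates. Then $\sum_{i\notin J'}\gamma_i(J',x)^2=e_F(x)$. By Jensen's inequality and Lemma~\ref{lem:direction},
\[
\Gamma_k\le\frac8{r+1}\E[\min(\Sigma,2)]\le\frac8{n'}\E\Big[\min\Big(e_F,\frac{2n'}{r+1}\Big)\Big]\le\frac{64\,d}{\sqrt{n(r+1)}}.
\]
The claim follows because $r+1=\Omega(k/d_k)$. \qed

\section{Discussion}\label{sec:disc}

Three gaps remain. First, for $d<n$ and $t=d/\sqrt n\ge1$ we now know that
\[
e^{-O(t^6)}\le1-\AS(n,d)/n\le2e^{-t^2/2},
\]
and we have not determined the right power of $t$. The power $6$ arises because Claim~\ref{cl:approx} needs $\rho\sqrt n$ to be of order $t^3$, while Claim~\ref{cl:spread} loses $e^{O(\rho^2n)}$. Replacing $6$ by $2$ would show that the symmetric function of Gotsman and Linial is extremal up to a constant factor in the degree.

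Second, we do not know whether $d^{3/2}$ can be replaced by $d$ in Theorem~\ref{thm:tail}. Our proof, run with $\delta=1/m$, would give this if Lemma~\ref{lem:ratio} held with $d$ in place of $d^2$.

Third, for fixed $d\ge2$ the maximum Boolean surface area now lies between $\Omega(\sqrt{\log n})$ and $O(\log n)$. Since the tail bound is tight at each single $m$, improving the upper bound would require comparing different values of $m$.

\end{document}
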